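\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{conj}{Conjecture}

\title{Deep sigmoid networks without bad local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has long been hoped that the error surface of a wide neural network has no
\emph{bad} local minima. A theorem to this effect from 1995 turned out to be
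false, and counterexamples are now known at every width for nearly every
activation function. In this paper we prove the statement for networks of
arbitrary depth, provided that the sigmoids are well chosen and a null set of
inputs is discarded. Consider a fully connected network with one output and at
least as many neurons in each hidden layer as there are datapoints. Let the
first hidden layer use $\arctan z$, the last one $z/\sqrt{1+z^2}$, and those in
between any of the logistic function, $\tanh$ and softplus. Then, for all labels
and almost all inputs, every local minimum of the square loss or of the
cross-entropy is global. We use no regularizer, normalization or skip
connection, and we assume nothing about the minimum. Concrete examples show that
the assumptions on the inputs, on the width and on the last activation cannot be
dropped.
\end{abstract}

\section{Introduction}

Neural networks are trained by local methods on non-convex error surfaces, and
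the training usually succeeds. The simplest explanation would be that the error
surface of a large network has no suboptimal local minima. This ``no bad local
minima'' hypothesis has guided much of the theory \cite{BH,YC,Dauphin,Kaw}.

\'Swirszcz, Czarnecki and Pascanu \cite{SCP} tested the hypothesis by looking
for counterexamples. They found ten points that trap a small sigmoid network at
finite weights. They reported that such traps were hard to build, and that
success depended on the exact ratios of distances between the points. They hoped
that examples of this kind would point to the assumptions under which a positive
theorem holds. Their experience raises a definite question. Is there an ordinary
deep sigmoid network that can be trapped \emph{only} by a coincidence among the
datapoints?

We show that there is. Take a fully connected network of any depth, with one
output and with at least $N$ neurons in every hidden layer, where $N$ is the
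number of datapoints. Use $\arctan z$ in the first hidden layer and, if there
are more, $z/\sqrt{1+z^2}$ in the last one. The other layers may use the usual
smooth increasing activations. Theorem~\ref{thm:main} states that for every
choice of labels, and for all inputs outside a set of measure zero, every local
minimum is global. Flat minima, dead neurons, duplicated neurons and singular
weight matrices are all covered.

The two special layers have different roles. The last activation satisfies a
differential equation which prevents a neuron from being stable under both
shifting and rescaling of its input. The first activation is a logarithm of a
number on the unit circle, while the rest of the network involves only real
exponentials and logarithms. A theorem of Ax on transcendence then implies that
the errors propagated back to the first layer can be taken algebraically
independent of the inputs. A bad local minimum would force an algebraic relation
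between them.

\section{Literature Review}

The hypothesis is true for linear networks \cite{BH,Kaw,LvB} and for wide
shallow networks with quadratic activation \cite{SJL}. For sigmoids, the early
work of Gori and Tesi \cite{GT} was followed by a theorem of Yu and Chen
\cite{YC}, according to which one hidden layer of width $N$ leaves no bad local
minima. Ding, Li and Sun \cite{DLS} showed that this theorem is wrong. For a
logistic network with one hidden layer, they found bad local minima at arbitrary
width for a set of labels of positive measure. For almost every smooth
activation, at any depth and width, they found bad local minima for specially
chosen labels. They left open whether some combination of architecture and
randomly perturbed data excludes bad local minima. Theorem~\ref{thm:main}
answers this question. Further counterexamples appear in \cite{YSJ,PS} and, for
the population loss of rectifier networks, in \cite{ZGBL}.

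The positive results known to us for wide non-polynomial networks either prove
less or change the problem. Nguyen and Hein \cite{NH} treat critical points that
satisfy rank or non-degeneracy conditions. Width $N$ excludes bad valleys and
bad basins \cite{VBB,NMH,LDS}, but this leaves the flat minima, which are the
ones that occur in \cite{DLS}. Liang et al.\ \cite{Liang} remove bad minima by
adding a special neuron and a regularizer. The convergence theorems for very
wide networks \cite{Du,ALS} concern a neighbourhood of a random initialization.

We borrow several ideas. The curvature matrix of a single neuron, $H_\delta$
below, was introduced by Fukumizu and Amari \cite{FA}; see \cite{DLS26} for a
recent account. Rank-one changes of the weights that preserve the output were
used for linear networks by Laurent and von Brecht \cite{LvB}.
Lemma~\ref{lem:locus} adapts a desingularization argument of Wilkie
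\cite{Wilkie}, and Lemma~\ref{lem:transversal} applies Ax's theorem in the
manner of Zilber \cite{Zilber}. Apart from textbook facts, the proofs rely only
on the results of Ax \cite{Ax} and Kirby \cite{Kirby} stated in
Section~\ref{sec:tools}.

\section{Examples that a theorem has to exclude}
\label{sec:examples}

A dataset consists of inputs $X=(x_1,\ldots,x_N)\in(\RR^d)^N$ and labels
$y\in\RR^N$. A network with $L$ hidden layers of widths $m_1,\ldots,m_L$
computes
\begin{equation}\label{eq:net}
h^0_p=x_p,\qquad z^l_p=W^lh^{l-1}_p+b^l,\qquad h^l_p=\sigma_l(z^l_p),\qquad
f_p=a\cdot h^L_p+c .
\end{equation}
The loss is $\LL(\theta)=\sum_p\ell(f_p,y_p)$, where $\theta$ collects all
weights and biases. The main cases are the square loss $\ell=\frac12(f-y)^2$ and
the cross-entropy $\ell=\log(1+e^f)-yf$. The \emph{residual} is the vector
$r\in\RR^N$ with $r_p=\partial_f\ell(f_p,y_p)$. Local minima need not be strict,
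and a local minimum is \emph{bad} if it is not global.

The letter $p$ always indexes datapoints, and $j,k$ index neurons. Thus $z^l_k$
and $h^l_k$ are the vectors in $\RR^N$ of the values of one neuron. Products and
functions of such vectors are taken coordinatewise. Along a straight line in the
weight space,
\begin{equation}\label{eq:second}
\LL''=\sum_p\partial_f^2\ell(f_p,y_p)\,(f_p')^2+\ip{r}{f''}.
\end{equation}
Throughout, $\sigma=\arctan$.

This section gives three examples, which explain the assumptions of the theorem.
They are not used in its proof.

\subsection{Local minima for special inputs}

The first example is an instance of the construction in \cite{DLS}.

\begin{prop}\label{prop:special}
For $X=(-1,0,1)$, $y=(1,0,1)$ and the cross-entropy, a network with one hidden
$\arctan$ layer of any width $m\ge2$ has a bad local minimum.
\end{prop}

\begin{proof}
Give every neuron the weight $0$, the bias $1$ and the output weight $1$, and
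choose $c$ so that $f_p=\log2$. Then $r=\frac13(-1,2,-1)$. Since $\sigma$ is
concave near $1$, we have $\ip{r}{\sigma(wX+b)}\ge0$ for $(w,b)$ near $(0,1)$.
By convexity of $\ell$, any nearby weights with output $\tilde f$ increase the
loss by at least $\ip{r}{\tilde f-f}=\ip{r}{\tilde f}\ge0$. The infimum of the
loss is $0$, because a threshold on $\sigma(x+1)-\sigma(x-1)$ separates the
classes.
\end{proof}

\subsection{Local minima in narrow networks}

\begin{prop}\label{prop:narrow}
Let $d=1$ and $N=10m+1$. On a nonempty open set of datasets, the square loss of
a network with one hidden $\arctan$ layer of width $m$ has a bad local minimum.
\end{prop}

\begin{proof}
For $w>0$, the function $\sigma(wx+b)$ equals $\arg(x-\zeta)$ up to a constant,
where $\zeta=(\ii-b)/w$. Associate five functions with this neuron: itself, and
the real and imaginary parts of $(x-\zeta)^{-1}$ and $(x-\zeta)^{-2}$. Their
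span contains its derivatives in $(w,b)$ up to order two.

Take two networks with nonzero output weights and $2m$ distinct values of
$\zeta$. The $10m$ associated functions and the constant $1$ are linearly
independent, as their singularities show. Choose $N$ inputs on which they form a
basis, and adjust the output biases so that the outputs $f,\tilde f$ have equal
means. We can then choose $y$ so that each of $f-y$ and $\tilde f-y$ is
orthogonal to $1$ and to the $5m$ functions of its own network. By
\eqref{eq:second}, both networks are critical points with positive definite
Hessians, so they persist for nearby datasets. The difference of their losses
has gradient $\tilde f-f\ne0$ with respect to $y$, and so is nonzero on an open
set.
\end{proof}

\subsection{Local minima with tanh in the last layer}

As in \cite{SCP}, we fix the weights first and then look for the data.

\begin{prop}\label{prop:tanh}
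There are an $N$ and a nonempty open set of datasets with $d=1$ such that, for
every $m\ge N$, the $1$-$m$-$m$-$1$ network with $\sigma_1=\arctan$,
$\sigma_2=\tanh$ and the square loss has a bad local minimum.
\end{prop}

\begin{proof}
Start with the narrow network $f=c+a\tanh z$, where $z=vh+\beta$ and
$h=\sigma(wx+b)$, at $w=v=a=1$ and $b=\beta=c=0$. As functions of $t=\arctan x$,
the first variations of $z$ and of $f$ form the spaces
\[
V=\mathrm{span}\{1,\,t,\,\cos^2t,\,\sin t\cos t\},\qquad
V'=\mathrm{span}\{1,\tanh t\}+\tanh'(t)\,V .
\]
Let $R$ be a sum of squares of elements of $V$ with $R\tanh''\in V'$. Comparing
orders of poles shows that $R$ vanishes at all points $\ii\pi(n+\frac12)$. But
$R(\ii s)$ is a linear combination of functions $s^ie^{\lambda s}$ with real
$\lambda$, so $R=0$. The same comparison gives $\dim V'=6$.

Hence $V'$ is disjoint from the compact convex set of functions $R\tanh''$ in
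which $R$ is given by a positive semidefinite matrix of trace one. Some linear
functional therefore vanishes on $V'$ and is positive on this set. All these
functions span a finite-dimensional space, so we can write the functional as
$\varphi\mapsto\sum_pr_p\varphi(x_p)$, with enough points for evaluation to be
injective on that space. Scale $r$ down and put $y=f-r$. By \eqref{eq:second},
the narrow network is at a critical point with positive definite Hessian, and
$Q(\varphi)=a\ip{r}{\tanh''(z)\varphi^2}$ is positive definite on the
four-dimensional space of variations of $z$. Both properties persist for nearby
datasets.

Now copy each neuron $m$ times. The weights for which every row of $W^2$ sums to
$v$, and the $a_j$ sum to $a$, form an affine space of critical points with the
same output. In this space take $a_j=a/m$ and
$W^2_{jk}=(v-\kappa)/m+\kappa\mathbf 1_{j=k}$. A transversal variation changes
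the first-layer neurons by $u_k\in\RR^2$, the row sums by $s_j$ and the second
biases by $t_j$, and it changes $a$ and $c$. Split $u,s,t$ into their means and
the deviations $\tilde u,\tilde s,\tilde t$. The mixed terms of $\ip{r}{f''}$
that contain only first derivatives of the activations vanish, because the
narrow network is critical. So \eqref{eq:second} equals the narrow Hessian at
the means, plus
\[
\frac1m\sum_j\Big[Q\big(\tilde s_jh+\tilde t_j+\kappa\,\nabla h\cdot\tilde u_j\big)
+av\,\ip{r}{\tanh'(z)\,\nabla^2h(\tilde u_j,\tilde u_j)}\Big],
\]
where $\nabla$ refers to $(w,b)$. For large $\kappa$ the total is positive
definite, so the point is a local minimum, and $r\neq0$. It is bad: for distinct
$t_p$ the functions $\beta\mapsto\tanh(t_p+\beta)$ are linearly independent, so
$N$ neurons in the second layer can fit any labels.
\end{proof}

\section{Generic inputs}
\label{sec:generic}

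In this section we make precise what it means for the inputs to be free of
coincidences, and we prove that such inputs are independent of the
back-propagated errors. Nothing is assumed here about the widths.

\subsection{Definitions and tools}
\label{sec:tools}

\begin{defin}\label{def:elem}
A function on $\RR^n$ is \textbf{elementary} over a field $F\subset\RR$ if it is
computed from the coordinates and constants in $F$ by finitely many operations
$+,-,\times,\div,\exp,\log$, where all denominators are nonzero and all
arguments of logarithms are positive on the whole of $\RR^n$. If no field is
named, $F=\QQ$.
\end{defin}

These functions form a ring of analytic functions that is closed under partial
derivatives. The logistic function, $\tanh$, softplus, $z/\sqrt{1+z^2}$,
$\arsinh z$ and our two losses are elementary. Complex numbers are not allowed
in the computation.

For a tuple $A$ and a field $F$, we write $\td(A/F)$ for the transcendence
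degree of $F(A)$ over $F$, and $\ld(A/F)$ for the dimension of the $\QQ$-span of
$A$ modulo $F$. A derivation is \emph{over} $F$ if it vanishes on $F$. In
characteristic zero, a derivation of $F$ extends to $F(A)$ uniquely once its
values on a transcendence basis are prescribed. In particular, the derivations
of $F(A)$ over $F$, with values in any larger field, form a space of dimension
$\td(A/F)$. A subspace of $\RR^n$ is \emph{rational} if it has a basis in
$\QQ^n$.

\medskip\noindent\textbf{Ax's theorem} \cite[Theorem 3]{Ax}. \emph{Let $\Delta$
be a set of derivations of a field of characteristic zero, and let $C'$ be their
common kernel. Let $t,\omega$ be $n$-tuples with $\omega_i\ne0$ and
$Dt_i=D\omega_i/\omega_i$ for all $D\in\Delta$. Then
\[
\td(t,\omega/C')\ge\ld(t/C')+\mathrm{rank}\,(Dt_i)_{D,i}.
\]}

The \emph{exponential-algebraic closure} $\ecl(B)$ of a set $B\subset\CC$
consists of the coordinates of the solutions, with nonzero Jacobian, of square
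systems of exponential polynomial equations with coefficients generated by $B$.
It is a field that is closed under $\exp$ and algebraically closed. It is
countable when $B$ is, since such solutions are isolated.

\medskip\noindent\textbf{Kirby's theorem} \cite[Theorems 1.1 and 1.2]{Kirby}.
\emph{The operator $\ecl$ is a pregeometry. If $C=\ecl(C)$ and a finite tuple
$t$ has $n$ entries that are $\ecl$-independent over $C$, then
\[
\td(t,e^t/C)\ge\ld(t/C)+n.
\]}

\begin{defin}\label{def:generic}
The inputs $X$ are \textbf{generic} for the labels $y$ if none of the $Nd$
coordinates of $X$ lies in the exponential-algebraic closure of $y$ and the
other coordinates.
\end{defin}

For every $y$, almost every $X$ is generic. Indeed, the set where a given
coordinate violates the definition is a countable union of projections of
$\sigma$-compact sets, so it is Borel. It meets each line parallel to that
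coordinate axis in a countable set, so it is null by Fubini's theorem. The
coordinates of generic inputs are algebraically independent. In particular, any
$d+1$ or fewer of the vectors $\hat x_p=(x_p,1)$ are linearly independent.

We need two lemmata that do not mention networks. The first says that all the
equations satisfied at a point remain true along a manifold of the expected
dimension.

\begin{lem}\label{lem:locus}
Let $\mathcal A$ be a ring of analytic functions on $\RR^n$ that contains $\QQ$
and the coordinates and is closed under partial derivatives. For $u\in\RR^n$,
let $I(u)$ be the ideal of functions in $\mathcal A$ vanishing at $u$, and let
$E(u)$ be the common kernel of their differentials at $u$. Then there is an
analytic submanifold $M$ through $u$, with tangent space $E(u)$, such that
\begin{itemize}
\item[i)] every function in $I(u)$ vanishes on $M$;
\item[ii)] every map whose first partial derivatives lie in $\mathcal A$ has
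constant rank on $M$ near $u$;
\item[iii)] every smooth curve in $M$ that leaves $u$ with nonzero velocity
contains points $u'$ arbitrarily close to $u$ with $\dim E(u')<\dim E(u)$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\varphi_1,\ldots,\varphi_s\in I(u)$ whose differentials at $u$ are
independent and cut out $E(u)$. Let $M$ be a small connected neighbourhood of
$u$ in their common zero set. Cramer's rule gives vector fields
$V_1,\ldots,V_{n-s}$ with coefficients in $\mathcal A$ that form a basis of the
tangent space at each point of $M$.

Since $V_i(u)\in E(u)$, each $V_i$ maps $I(u)$ into itself. Thus all derivatives
along $M$ of a function in $I(u)$ vanish at $u$, and i) follows by analyticity.
For ii), write the differential of the map in the basis $V_i$. Its minors lie in
$\mathcal A$, so those that vanish at $u$ vanish on $M$. For iii), take a
coordinate that has nonzero derivative along the curve, and a nearby point $u'$
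of the curve at which this coordinate is rational. Then $E(u')$ lies in the
tangent space of $M$ at $u'$ and is annihilated by the differential of the
coordinate.
\end{proof}

The second lemma says that a certain intersection becomes transversal inside a
suitable rational subspace.

\begin{lem}\label{lem:transversal}
Let $F\subset\RR$ be a field, let $z\in\RR^n$, and put
\[
S=\{\sigma'(z)Dz:\ D\colon F(z)\to\RR\text{ a derivation over }F\}.
\]
Let $P\subset\RR^n$ be a subspace with a basis in $F^n$, and let $T$ be the
smallest rational subspace containing $P\cap S$. Then $T=(P\cap T)+(S\cap T)$.
\end{lem}

\begin{proof}
All these spaces are defined over $F(z)$, and we keep their names when we extend
scalars. Let $t$ be a linear combination, with indeterminate coefficients, of a
basis of $P\cap T$ in $F^n$. Let $\Delta$ be the set of derivations of
$F(\ii,z,t)$ over $F(\ii)$ that satisfy $Dt=\sigma'(z)Dz$, and let $C'$ be their
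common kernel. The derivatives of the indeterminates can be prescribed freely,
so $\{Dt:D\in\Delta\}=P\cap S$. For $q\in\QQ^n$ we therefore have
$q\cdot t\in C'$ exactly when $q\perp T$. Hence $\ld(t/C')=\dim T$.

Put $\omega=(1+\ii z)/(1-\ii z)$. Since $D\omega/\omega=2\ii\,\sigma'(z)Dz$,
Ax's theorem applies to $(2\ii t,\omega)$ and gives
\[
\td(t,z/C')\ge\dim T+\dim(P\cap S).
\]
On the other hand, $\td(t/C')\le\dim(P\cap T)$. The field $C'$ contains $F$ and
the monomials $\omega^q$ for all integer vectors $q\perp T$. So every derivation
of $C'(z)$ over $C'$ has $\sigma'(z)Dz\in S\cap T$, and
$\td(z/C')\le\dim(S\cap T)$. Altogether,
\[
\dim(P\cap T)+\dim(S\cap T)-\dim(P\cap S)\ge\dim T .
\]
The left side is the dimension of $(P\cap T)+(S\cap T)$.
\end{proof}

\subsection{Choosing the minimum}

For the rest of Section~\ref{sec:generic} we assume that $\sigma_1=\arctan$,
that $\sigma_2,\ldots,\sigma_L$ and $\ell$ are elementary, that $X$ is generic
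for $y$, and that $N>d$. Put $C=\ecl(y)$ and $C_0=C\cap\RR$. The field $C$
contains $\ii$ and is closed under conjugation, so $C=C_0+\ii C_0$.

We cut the network after the first layer. Write $\theta=(W,\eta)$, where $W$
consists of the first-layer neurons $\hat w_k=(w_k,b_k)\in\RR^{d+1}$ and $\eta$
of all other weights. We omit the superscript of the first layer, so that
$z_{kp}=\hat w_k\cdot\hat x_p$ and $h=h(W)=\sigma(z)\in\RR^{m_1\times N}$. Then
\[
\LL(\theta)=G(h,\eta),
\]
where $G$ is elementary over $C_0$ and does not involve $X$. Let
$\rho=\nabla_hG$ be the error propagated back to the first layer.

Apply Lemma~\ref{lem:locus} to the ring of functions elementary over $C_0$, at
the point $u=(h,\eta)$. We obtain a space $E$ and a manifold $M$. Let $\pr$ be
the projection onto the $h$-coordinates, and put $P=\pr E$.

\begin{defin}
A local minimum is \textbf{reduced} if it minimizes $\dim E$ among the points of
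some neighbourhood that have the same loss.
\end{defin}

Every point that is close enough to a local minimum and has the same loss is
itself a local minimum. Since $\dim E$ is a non-negative integer, every
neighbourhood of a local minimum contains a reduced one. We now fix a reduced
local minimum $\theta$.

Define the rational subspace
\[
\Lambda=\{\tau\in\RR^{m_1\times N}:\ q\cdot\tau=0\text{ for all rational }q
\text{ with }q\cdot h\in C_0\}.
\]
Then $\dim\Lambda=\ld(h/C_0)$ and $P\subset\Lambda$. If $q$ is an integer vector
with $q\cdot h\in C_0$, then
$\big((1+\ii z)/(1-\ii z)\big)^q=e^{2\ii q\cdot h}\in C$. Logarithmic
differentiation shows that
\begin{equation}\label{eq:inLambda}
\sigma'(z)Dz\in\Lambda\quad\text{for every real-valued derivation $D$ over $C_0$.}
\end{equation}
For a field $F$ with $C_0(X)\subset F\subset\RR$, let $S_F$ be the space $S$ of
Lemma~\ref{lem:transversal}. The vectors $\hat x_p$ span $\RR^{d+1}$, so
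$F(z)=F(W)$ and $\dim S_F=\td(W/F)$. By \eqref{eq:inLambda} we have
$S_F\subset\Lambda$. Since $\nabla_W\LL=0$, we also have $S_F\perp\rho$.

\begin{lem}\label{lem:slide}
Let $T$ be a rational subspace such that $T=(P\cap T)+(S_F\cap T)$ and
$\rho\perp P\cap T$. Then no nonzero $\nu\in E$ has $\pr\nu\in S_F\cap T$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:locus} ii), the set $M_T=\{(h',\eta')\in M:h'-h\in T\}$ is a
manifold near $u$, with tangent space $\{\nu\in E:\pr\nu\in T\}$. The
differential of $G$ vanishes on this space, because $\nabla_\eta G=0$ and
$\rho\perp P\cap T$. So the maps $h'\bmod T$ and $(h'\bmod T,\,G)$ have the same
constant rank on $M$ near $u$. Therefore $G$ is constant on $M_T$ near $u$.

Next apply Lemma~\ref{lem:locus} at the point $W$, to the ring of rational
functions over $F$ whose denominators have no real zeros. We get a manifold $Z$
whose tangent space consists of the vectors $DW$, for derivations $D$ over $F$.
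The partial derivatives of $W'\mapsto h(W')$ lie in this ring. Hence
$Z_T=\{W'\in Z:h(W')-h\in T\}$ is a manifold near $W$, and the differential of
$h(\cdot)$ maps its tangent space onto $S_F\cap T$.

By the assumption on $T$, the map
\[
M_T\times Z_T\to T,\qquad(h',\eta',W')\mapsto h'-h(W')
\]
is a submersion at $(h,\eta,W)$. Its zero set is thus a manifold near this
point, and $\LL(W',\eta')=G(h',\eta')=\LL(\theta)$ on it. A nonzero $\nu$ as in
the statement would give a curve in the zero set along which $(h',\eta')$ leaves
$u$ with velocity $\nu$. By Lemma~\ref{lem:locus} iii), $\theta$ would not be
reduced.
\end{proof}

\subsection{Independence of inputs and errors}

Fix one computation, as in Definition~\ref{def:elem}, that evaluates the
following elementary functions at $u$: the functions $\varphi_i$ and the
coefficients of the fields $V_i$ from the proof of Lemma~\ref{lem:locus}; the
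entries of $r$ and $\rho$; and the entries of $z^l$, $\sigma_l'(z^l)$ and
$\sigma_l''(z^l)$ for $l\ge2$. Let $g$ be the list of the arguments of its
exponentials and the values of its logarithms. The field
\[
K=C_0(h,\eta,g,e^g)\subset\RR
\]
contains all intermediate values. In particular, $E$ and $P$ have bases with
entries in $K$.

\begin{prop}\label{prop:indep}
Put $S=S_{K(X)}$. At a reduced local minimum,
\begin{itemize}
\item[i)] the $Nd$ coordinates of $X$ are algebraically independent over $K$;
\item[ii)] $\Lambda=P\oplus S$;
\item[iii)] if $\rho\perp P$, then every derivation of $K$ over $C_0$ extends to
a derivation of $K(X,W)$ that vanishes on $X$ and $W$.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:transversal} to the field $K(X)$ and the subspace
$P\cap\rho^\perp$. Since $S\perp\rho$, the resulting space $T$ contains
$P\cap S$, and
\[
T=(P\cap\rho^\perp\cap T)+(S\cap T)\subset\rho^\perp .
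\]
By Lemma~\ref{lem:slide}, $\pr$ is injective on $E$ and $P\cap S=0$. Hence
\begin{equation}\label{eq:c1}
\dim E+\dim S=\dim(P\oplus S)\le\dim\Lambda .
\end{equation}

We next bound the size of $K$. Suppose that a derivation $D\colon K\to\RR$ over
$C_0$ satisfies $De^{g_i}=e^{g_i}Dg_i$ for a subfamily of $g$ that is a
$\QQ$-basis modulo $C_0$. Since $C_0$ is closed under $\exp$, it satisfies this
for all entries of $g$. It therefore obeys the chain rule at each step of the
computation. So $D$ is determined by $Du$, and applying it to $\varphi_i(u)=0$
shows that $Du\in E$. We imposed $\ld(g/C_0)$ linear conditions on $D$, so
\begin{equation}\label{eq:c2}
\td(K/C_0)\le\dim E+\ld(g/C_0).
\end{equation}

For a bound in the other direction, note that $g$ is real, $2\ii h$ is purely
imaginary, and $C=C_0+\ii C_0$. Thus
\begin{equation}\label{eq:split}
\ld(2\ii h,g/C)=\dim\Lambda+\ld(g/C_0).
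\end{equation}
Apply Kirby's theorem to the tuple $(X,2\ii h,g)$, with $n=Nd$. Adjoining $e^X$
increases the transcendence degree by no more than adjoining $X$ increases the
linear dimension. Hence
\[
\td(X,h,g,e^{2\ii h},e^g/C)\ge Nd+\ld(2\ii h,g/C).
\]
All the numbers on the left lie in $K(X,W,\ii)$, because
$e^{2\ii h}=(1+\ii z)/(1-\ii z)$. Using \eqref{eq:split}, \eqref{eq:c2} and
\eqref{eq:c1} in turn, we obtain
\begin{align*}
Nd+\dim\Lambda+\ld(g/C_0)&\le\td(K/C_0)+\td(X/K)+\td(W/K(X))\\
&\le\dim E+\ld(g/C_0)+\td(X/K)+\dim S\\
&\le\dim\Lambda+\ld(g/C_0)+\td(X/K).
\end{align*}
So $\td(X/K)=Nd$, and equality holds in \eqref{eq:c1}. This proves i) and ii).

For iii), let $F=C_0(X)$. Then $S\subset S_F\subset\Lambda=P\oplus S$, and
Lemma~\ref{lem:slide} applies with $T=\Lambda$. It gives $P\cap S_F=0$, so
$S_F=S$. Together with i), this means that $\td(X,W/C_0)=\td(X,W/K)$. A
transcendence basis of $C_0(X,W)$ over $C_0$ is therefore also one of $K(X,W)$
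over $K$. Extend the given derivation by zero on this basis. The extension
vanishes on all of $C_0(X,W)$.
\end{proof}

\section{No bad local minima}
\label{sec:main}

We say that a vector $\delta\in\RR^N$ \emph{balances} the first-layer neuron $k$
if
\begin{equation}\label{eq:balance}
\sum_p\delta_p\,\sigma'(z_{kp})\,\hat x_p=0 .
\end{equation}
In other words, $\hat w_k$ is a critical point of
$\hat w\mapsto\sum_p\delta_p\sigma(\hat w\cdot\hat x_p)$. The Hessian of this
function at $\hat w_k$ is
\[
H_\delta=\sum_p\delta_p\,\sigma''(z_{kp})\,\hat x_p\hat x_p^{T}.
\]
We will show that for generic inputs only one direction in $K^N$ can balance a
neuron, whereas a local minimum of a wide network produces several balancing
vectors.

The functions $\arsinh z$, $\arctan z$ and $z/\sqrt{1+z^2}$ are odd and have
derivative $(1+z^2)^{-\alpha}$, with $\alpha=\frac12$, $1$ and $\frac32$
respectively. So each of them is a solution $\phi$ of
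\begin{equation}\label{eq:ode}
(1+z^2)\,\phi''(z)=-2\alpha\,z\,\phi'(z).
\end{equation}

\subsection{A neuron of the first layer}

\begin{lem}\label{lem:first}
In the setting of Proposition~\ref{prop:indep}, let a nonzero $\delta\in K^N$
balance the neuron $k$. Then
\begin{itemize}
\item[i)] $w_k\ne0$, and $H_\delta$ has both a positive and a negative
eigenvalue;
\item[ii)] every $\delta'\in K^N$ that balances $k$ is a multiple of $\delta$;
\item[iii)] if in addition $\ip{\delta}{h_k}=0$, then $\rho$ is not orthogonal
to $P$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\hat w=(w,b)$ for $\hat w_k$ and $z_p$ for $z_{kp}$. If $w=0$, then
$\sum_p\delta_px_p=0$, contrary to Proposition~\ref{prop:indep} i). So $w\neq0$.

Fix $p$ and $\xi\in\RR^d$. By the same proposition there is a derivation
$D_{p,\xi}\colon K(X,W)\to\RR$ over $K$ that sends $x_p$ to $\xi$ and the other
inputs to $0$. Since $\sigma'$ is a rational function, applying it to
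\eqref{eq:balance} gives
\begin{equation}\label{eq:lin}
\delta_pA_p\xi=-H_\delta\,D_{p,\xi}\hat w,\qquad\text{where}\quad
A_p\xi=\sigma''(z_p)(w\cdot\xi)\,\hat x_p+\sigma'(z_p)\,(\xi,0).
\end{equation}
The map $A_p$ is injective, as one sees by looking at the last coordinate first.
With $\mathbf e=(0,\ldots,0,1)$ we have
\begin{equation}\label{eq:proj}
(\hat w\cdot A_p\xi,\ \mathbf e\cdot A_p\xi)
=\frac{w\cdot\xi}{(1+z_p^2)^2}\,(1-z_p^2,\,-2z_p).
\end{equation}

i) By \eqref{eq:ode} and \eqref{eq:balance},
\[
\hat w^TH_\delta\hat w+\mathbf e^TH_\delta\mathbf e
=-2\sum_p\delta_pz_p\sigma'(z_p)=0 .
\]
If $H_\delta$ were semidefinite, then $\hat w$ and $\mathbf e$ would lie in its
kernel and be orthogonal to its range. This contradicts \eqref{eq:lin} and
\eqref{eq:proj} for $\xi=w$ and any $p$ with $\delta_p\ne0$.

ii) Suppose that $\delta,\delta'$ are independent. After replacing them by
linear combinations, we may assume that $(\delta_p,\delta'_p)$ equals $(1,0)$ at
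some $p_1$ and $(0,1)$ at some $p_2$. By \eqref{eq:lin}, all vectors
$(\delta_pA_p\xi,\delta'_pA_p\xi)$ lie in the range of
$v\mapsto(H_\delta v,H_{\delta'}v)$, which has dimension at most $d+1$. Those
with $p\in\{p_1,p_2\}$ already span a space of dimension $2d$. Hence $d=1$, and
they span the whole range. It follows that the vector $A_p\in\RR^2$ is parallel
to $A_{p_1}$ whenever $\delta_p\ne0$. By \eqref{eq:proj}, this leaves at most
two possible values for $z_p$. The $z_p$ are distinct because $d=1$ and $w\ne0$,
so $\delta$ has at most two nonzero entries. This contradicts
\eqref{eq:balance}, since any two of the $\hat x_p$ are independent.

iii) Suppose that $\rho\perp P$, and let $\nu\in E$ have entries in $K$. By the
definition of $E$, the rule $\psi(u)\mapsto d\psi_u(\nu)$, for $\psi$ elementary
over $C_0$, is well defined. It gives a derivation $D$ of $K$ over $C_0$ with
$Dh=\pr\nu$. Following the steps of the computation shows that $D$ maps $K$ into
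$K$. Extend $D$ as in Proposition~\ref{prop:indep} iii) and apply it to
\eqref{eq:balance}. We find that $D\delta$ balances $k$, so $D\delta$ is a
multiple of $\delta$ by ii). Applying $D$ to $\ip{\delta}{h_k}=0$ now gives
$\ip{\delta}{Dh_k}=0$.

Thus the functional $\tau\mapsto\ip{\delta}{\tau_k}$ vanishes on $P$. It
vanishes on $S$ by \eqref{eq:balance}, and hence on $\Lambda=P\oplus S$. By
\eqref{eq:inLambda} and \eqref{eq:balance}, for all $p$ and $\xi$,
\[
0=\ip{\delta}{\sigma'(z_k)D_{p,\xi}z_k}=\delta_p\,\sigma'(z_p)\,w\cdot\xi .
\]
This is impossible, because $\delta\ne0$ and $w\ne0$.
\end{proof}

\subsection{From the last layer to the first}

The next lemma holds for every dataset. It uses the width to open a path through
the network with one neuron in each layer.

\begin{lem}\label{lem:path}
Let $L\ge2$, let all widths be at least $N$, and let $\sigma_L$ satisfy
\eqref{eq:ode}. At any local minimum there are neurons $k_l$ in the layers
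$l=1,\ldots,L-1$ with the following properties, where
$\gamma=\prod_{l=2}^{L-1}\sigma_l'(z^l_{k_l})\in\RR^N$.
\begin{itemize}
\item[i)] If $a_j\ne0$, then $\delta^j=r\,\gamma\,\sigma_L'(z^L_j)$ balances
$k_1$, and $\ip{\delta^j}{h_{k_1}}=0$.
\item[ii)] If all $a_j$ are nonzero, then for some $j$ the vector
$r\,\gamma\,z^L_j\sigma_L''(z^L_j)$ balances $k_1$ as well.
\end{itemize}
\end{lem}

\begin{proof}
The $m_l$ vectors $h^l_k$ and the constant vector are linearly dependent in
$\RR^N$. So there is $v^l\ne0$ such that $v^l\cdot h^l_p$ does not depend on
$p$. Choose $k_l$ with $v^l_{k_l}\ne0$, and scale so that $v^l_{k_l}=1$.

Given $j$, put $k_L=j$. For $l=1,\ldots,L-1$, add $\varepsilon_lv^l$ to the
incoming weights of the neuron $k_{l+1}$ of layer $l+1$, and correct its bias by
the resulting constant. Call the new point $\theta(\varepsilon)$. No neuron has
changed its values on the data. Hence $\theta(\varepsilon)$ is a local minimum,
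with the same residual, for all small $\varepsilon$. With
$\Sigma^l_p=\mathrm{diag}\,\sigma_l'(z^l_p)$, the gradient with respect to
$\hat w_{k_1}$ at this point is
\begin{equation}\label{eq:grad}
\sum_pr_p\,\big[a^T\Sigma^L_pW^L(\varepsilon)\Sigma^{L-1}_p\cdots
W^2(\varepsilon)\Sigma^1_p\big]_{k_1}\,\hat x_p .
\end{equation}

i) This polynomial in $\varepsilon$ vanishes identically. Its coefficient of
$\varepsilon_1\cdots\varepsilon_{L-1}$ is
$a_j\sum_p\delta^j_p\sigma'(z_{k_1p})\hat x_p$. In the same way, the coefficient
of $\varepsilon_2\cdots\varepsilon_{L-1}$ in
$\partial\LL/\partial W^2_{k_2k_1}$ is $a_j\ip{\delta^j}{h_{k_1}}$.

ii) Rescaling the incoming weights and bias of the neuron $j$, and shifting its
bias, changes $z^L_j$ in a direction $sz^L_j+t$. Consider the quadratic form
\[
Q_j(s,t)=a_j\ip{r}{\sigma_L''(z^L_j)(sz^L_j+t)^2}.
\]
By \eqref{eq:ode}, its trace is $-2\alpha\,a_j\ip{r}{z^L_j\sigma_L'(z^L_j)}$.
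This is a multiple of the derivative of the loss under rescaling, so it is zero.
Hence $Q_j$ either takes a negative value or vanishes identically. In the first
case choose $(s_j,t_j)$ with $Q_j(s_j,t_j)<0$. In the second case put
$(s_j,t_j)=(1,0)$.

Since $m_L\ge N$, there are numbers $\lambda_j$, not all zero, such that
\[
\sum_j\lambda_ja_j\sigma_L'(z^L_j)(s_jz^L_j+t_j)
\]
is a constant vector. Move each neuron $j$ in the direction
$\lambda_j(s_j,t_j)$, and move $c$ so as to cancel this constant. Along this
line $f'=0$ at the starting point, so \eqref{eq:second} gives
$\LL''=\sum_j\lambda_j^2Q_j(s_j,t_j)$. Every term is non-positive and we are at
a local minimum, so every term is zero. Fix $j$ with $\lambda_j\ne0$. Then
$(s_j,t_j)=(1,0)$.

Form $\theta(\varepsilon)$ for this $j$. The same rescalings and shifts give a
direction with $f'=0$ and $\LL''=0$ at each $\theta(\varepsilon)$. The Hessian
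there is positive semidefinite, so this direction lies in its kernel. The
derivative of \eqref{eq:grad} along it is therefore zero. Since $r'=0$, the
coefficient of $\varepsilon_1\cdots\varepsilon_{L-1}$ in this derivative is
\[
\lambda_ja_j\sum_pr_p\gamma_p\big(z^L_{jp}\sigma_L''(z^L_{jp})
+\sigma_L'(z^L_{jp})\big)\,\sigma'(z_{k_1p})\,\hat x_p .
\]
Together with i), its vanishing proves the claim.
\end{proof}

\subsection{The theorem}

\begin{thm}\label{thm:main}
Consider the network \eqref{eq:net}, with any input dimension $d\geq1$ and any
depth $L\ge1$. Assume that
\begin{itemize}
\item[a)] every hidden layer has at least $N$ neurons;
\item[b)] $\sigma_1=\arctan$;
\item[c)] for $1<l<L$, the function $\sigma_l$ is elementary and $\sigma_l'>0$;
\item[d)] if $L\ge2$, then $\sigma_L(z)$ is $z/\sqrt{1+z^2}$ or $\arsinh z$;
\item[e)] $\ell(f,y)$ is elementary and convex in $f$.
\end{itemize}
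Let $y\in\RR^N$ be arbitrary and let $X$ be generic for $y$, as almost every $X$
is. Then every local minimum of $\LL$ has residual $r=0$ and is a global
minimum.
\end{thm}

\begin{proof}
By convexity, a point with $r=0$ is a global minimum. Suppose that some local
minimum has $r\ne0$. Since $m_L\ge N$, we can move $(a,c)$ along a line that
changes $a$ and preserves the output, so we may assume that $a\ne0$. Take $j$
with $a_j\ne0$. There are then a first-layer neuron $k$ and a vector $\delta$
such that
\begin{equation}\label{eq:delta}
\delta\ne0,\qquad\delta\text{ balances }k,\qquad\ip{\delta}{h_k}=0 .
\end{equation}
For $L=1$ take $k=j$ and $\delta=r$. For $L\ge2$ take $k=k_1$ and
$\delta=\delta^j$ from Lemma~\ref{lem:path}. In particular, the $\hat x_p$ are
linearly dependent. So $N>d$, and Section~\ref{sec:generic} applies.

We pass to a reduced local minimum so close that still $r\ne0$ and $a\ne0$, and
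we choose $k$ and $\delta$ in the same way at the new point. Then
\eqref{eq:delta} holds with $\delta\in K^N$. Let $f(u')$ be the output of the
network as a function of $u'=(h',\eta')$, and keep $r$ fixed. For $\nu\in E$ we
have $\ip{\rho}{\pr\nu}=dG(\nu)=\ip{r}{df(\nu)}$. Lemma~\ref{lem:first} iii)
therefore shows that
\begin{equation}\label{eq:nonconst}
u'\mapsto\ip{r}{f(u')}\quad\text{is not constant on }M.
\end{equation}
We consider three cases.

\medskip\noindent{\bf Some output weight is zero.} The incoming weights of that
neuron can be changed without changing the loss. The nearby points obtained in
this way are critical, so $\sum_pr_p\sigma_L(w\cdot h^{L-1}_p+b)=0$ on an open
set of $(w,b)$. By analyticity this holds for all $(w,b)$.

Group the datapoints into classes on which $h^{L-1}_p$ is constant, and let
$R_i$ be the sum of $r$ over the $i$-th class. Choose $w$ so that
$w\cdot h^{L-1}_p$ takes distinct values $t_i$ on distinct classes.
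Differentiating in $b$ gives
\[
\sum_iR_i\big(1+(t_i+b)^2\big)^{-\alpha}=0
\]
on the strip $|\mathrm{Im}\,b|<1$. Letting $b\to-t_i+\ii$ shows that $R_i=0$.

If $L=1$, the classes are single points and $r=0$, a contradiction. If $L\ge2$,
the equalities between outputs within each class persist on $M$, by
Lemma~\ref{lem:locus} i). Hence $\ip{r}{f(u')}=0$ on $M$, which contradicts
\eqref{eq:nonconst}.

\medskip\noindent{\bf No output weight is zero, and $L=1$.} The vector
$r\in K^N$ balances every neuron. By Lemma~\ref{lem:first} i), each neuron $j$
has a direction $v_j\in\RR^{d+1}$ with
\[
a_j\sum_pr_p\sigma''(z_{jp})(v_j\cdot\hat x_p)^2<0 .
\]
Since $m_1\ge N$, some nontrivial combination of these directions, together with
a change of $c$, has $f'=0$. By \eqref{eq:second} it has $\LL''<0$, a
contradiction.

\medskip\noindent{\bf No output weight is zero, and $L\ge2$.} Let
$J=\{p:r_p\ne0\}$. All the vectors in Lemma~\ref{lem:path} lie in $K^N$ and
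balance the same neuron. By Lemma~\ref{lem:first} ii) they are proportional. For
the neuron $j$ of Lemma~\ref{lem:path} ii), this means that
\[
\frac{z^L_{jp}\,\sigma_L''(z^L_{jp})}{\sigma_L'(z^L_{jp})}
=-2\alpha\,\frac{(z^L_{jp})^2}{1+(z^L_{jp})^2}
\]
is constant for $p\in J$. So $|z^L_j|$ and $\sigma_L'(z^L_j)$ are constant on
$J$. The vectors $\delta^1,\ldots,\delta^{m_L}$ are proportional, so the same is
true of every neuron of the last layer.

Thus, for each $j$, the entries of $z^L_j$ on $J$ either all vanish or agree up
to fixed signs. These equations persist on $M$ by Lemma~\ref{lem:locus} i).
Since $\sigma_L$ is odd, for $u'\in M$ the restriction of $h^L_j(u')$ to $J$ is
a multiple of the restriction of $h^L_j(u)$. Criticality with respect to $a$ and
$c$ gives $\ip{r}{h^L_j(u)}=0$ and $\sum_pr_p=0$. Hence $\ip{r}{f(u')}=0$ on
$M$, which again contradicts \eqref{eq:nonconst}.
\end{proof}

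\begin{rem}
For the square loss, the theorem says that every local minimum fits the data
exactly. For the cross-entropy with labels $0$ and $1$, the residual never
vanishes. In that case the error surface has no local minimum at finite weights
at all.
\end{rem}

\begin{rem}
Definition~\ref{def:generic} does not mention the network, and it is the same
condition for all rational label vectors. So if $X$ is drawn from a distribution
with a density, then with probability one the conclusion holds simultaneously
for all the networks of the theorem and for all $2^N$ binary labellings. The
labels may be chosen after seeing the inputs. For any given dataset, an
arbitrarily small Gaussian perturbation of the inputs is enough.
\end{rem}

The function $\arctan$ satisfies \eqref{eq:ode} too. We kept it out of the later
layers because of \eqref{eq:split}, which could otherwise fail through a
rational relation between activations in different layers. We do not know how to
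exclude such relations.

\begin{conj}
Theorem~\ref{thm:main} remains true when all hidden layers use $\arctan$.
\end{conj}

\section{Discussion}

The counterexamples of \cite{SCP,YSJ,DLS} suggested that a nonlinear network
could be free of bad local minima only under assumptions on the structure of the
data, or after a change of the training problem. For the networks of
Theorem~\ref{thm:main} neither is needed. Their bad local minima exist
(Proposition~\ref{prop:special}), but only for a null set of inputs. The width
required is the one in the statement of Yu and Chen, and
Proposition~\ref{prop:narrow} shows that it cannot in general be reduced by more
than a constant factor. The exact form of the sigmoid matters. The functions
$\tanh z$ and $z/\sqrt{1+z^2}$ have very similar graphs, yet in the last layer
the first admits bad local minima on an open set of datasets at every large
width (Proposition~\ref{prop:tanh}) and the second does not.

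The theorem concerns the error surface at finite weights, for networks with one
output. It does not say that gradient descent reaches a global minimum. Training
may still be slowed down by degenerate saddles, or drift towards a point at
infinity, as was observed in \cite{SCP}. For these networks, a convergence proof
now has to deal with those two obstacles only.

\end{document}
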